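\documentclass[twocolumn,nofootinbib,amsmath,amssymb,aps,a4paper]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage{physics}
\usepackage{enumitem}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Purified Gibbs state preparation by bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent Energy-based learning agents choose their actions by sampling from Gibbs distributions. Jerbi et al.\ showed that a quantum computer can prepare the corresponding purified Gibbs state, for a classical or quantum $n$-qubit Hamiltonian of norm at most $M$ at inverse temperature $\beta$, with $\tO(\sqrt{\beta M/\delta})$ steps of quantum walks whose Markov chains have gap $\delta$, or with $\tO(\sqrt{2^n}\beta M)$ gates and queries. Their proof combines adaptive cooling schedules, nondestructive amplitude estimation, amplitude amplification and a separate algorithm that shifts the ground energy. In this work, we derive both bounds from a two-line recursion that uses none of these tools: measure the target state and the current state alternately until one of them is found, and halve the temperature step if it is the current one. The analysis consists of Jensen's inequality and a telescoping sum. We also prove the remaining claim of their theorem, on the cost of evaluating a variational free energy.
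\end{abstract}

\maketitle

\section{Introduction}

Energy-based models let a reinforcement learning agent represent complex policies over large action spaces, at the price of solving a Gibbs sampling problem for every decision. Jerbi et al.\ \cite{jerbi} proposed to hand this problem to a quantum computer. Their main theorem (Theorem~1 of Ref.~\cite{jerbi}, with its Lemma~1) gives two bounds on the cost of preparing a purified Gibbs state, one in quantum walk steps and one in gates, and a third on the cost of evaluating the objective of a variational preparation.

The walk bound has the longest derivation. Building on \v{S}tefankovi\v{c} et al.\ \cite{svv}, Harrow \& Wei \cite{hw} prove that there is a short schedule of temperatures whose consecutive Gibbs states have constant overlap. They find it by binary searches, for which they develop a nondestructive form of amplitude estimation, and they follow it by fixed-point amplitude amplification \cite{wa}. Jerbi et al.\ then check that these stages carry over to the walk of Yung \& Aspuru-Guzik \cite{ya} for quantum Hamiltonians. Later simplifications \cite{ahntw} and recent applications \cite{hts} still construct such a schedule. The gate bound comes from an unrelated algorithm of van Apeldoorn et al.\ \cite{vaggw}, which needs an estimate of the ground energy, and the variational bound from Chowdhury et al.\ \cite{clw}.\\

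\textit{Contributions. }We prove all three bounds, and obtain the first two from one algorithm. This algorithm never estimates an overlap and never requires one to be large. It attempts a temperature step at a cost of two measurements on average, and a failed attempt leaves the state intact. The failure probability is at most the length of the step times the drop in mean energy across it, and these drops telescope. This gives the walk bound. The gate bound follows by running the same algorithm on a Markov chain with uniformly random proposals. Our proof of the walk bound relies on no outside theorem. For the gate counts we use only general-purpose results on matrix arithmetic, amplitude estimation and polynomial approximation.

The closest earlier algorithm is due to Boixo, Knill \& Somma \cite{bks}, who traverse paths of eigenstates with unknown overlaps by recursive bisection. Their tools include overlap detection by phase estimation, and they bound the recursion through the length and angular velocity of the path. Alternating measurements go back to Marriott \& Watrous \cite{mw}. They serve to undo failed moves in Refs.~\cite{temme,lemieux} and to repair states in constant expected time in Ref.~\cite{cmsz}. The square root has the same origin as in Refs.~\cite{svv,hw}, namely the convexity of the log-partition function. What we add is the observation that the alternating measurements can themselves decide where to bisect, the resulting short analysis, and the reduction of the gate bound to it.\\

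Sec.~\ref{sec:background} fixes the setting. Sec.~\ref{sec:bisection} presents and analyzes the recursion. In Sec.~\ref{sec:main} we state and prove the theorem, and we conclude in Sec.~\ref{sec:conclusion}. The standard results we cite are stated in Appendix~\ref{sec:deferred}.

\section{Background \& preliminaries\label{sec:background}}

In this section, we describe the states to be prepared and the quantum walks available to prepare them.

\subsection{Hamiltonians and Gibbs states}

\textbf{Access model. }Let $H$ be a Hamiltonian on $n\geq1$ qubits with $\norm{H}\leq M$, and write $N=2^n$. We assume that $H$ has at most $d=\mathrm{poly}(n)$ nonzero entries per row, whose positions and values are given by oracles. This \emph{sparse access} covers all models of Ref.~\cite{jerbi}. The free energy of a deep energy-based network and the clamped energy of a deep Boltzmann machine are diagonal, and a quantum Boltzmann machine has $d\leq n+1$. The notation $\tO$ hides polylogarithmic factors, including powers of $n=\log_2N$. Calls to a circuit may be controlled or inverted.\\

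\textbf{Purified Gibbs states. }Let $\ket{\varphi_i}$ be an orthonormal eigenbasis of $H$ with eigenvalues $\lambda_i$, and set $\ket{e_i}=\ket{\varphi_i}\ket{\tilde\varphi_i}$, where the tilde denotes complex conjugation. For diagonal $H$ one may take $\ket{e_i}=\ket{i}$ instead. We write $\cE$ for the span of the $\ket{e_i}$. At inverse temperature $b\geq0$, define
\begin{gather*}
Z_b=\sum_ie^{-b\lambda_i},\qquad \pi_b(i)=e^{-b\lambda_i}/Z_b,\\
E_b=\sum_i\pi_b(i)\lambda_i,\qquad \ket{\psi_b}=\sum_i\sqrt{\pi_b(i)}\ket{e_i}.
\end{gather*}
Our target is $\ket{\psi_\beta}$. The state $\ket{\psi_0}$ takes $\cO(n)$ gates to prepare, since it consists of $n$ Bell pairs (or is $\ket{+}^{\otimes n}$ when $\ket{e_i}=\ket{i}$).

\subsection{Random and quantum walks}

\textbf{Markov chains. }Let $P$ be a Markov chain on the indices $i$ that is reversible with respect to $\pi_b$. It has \emph{gap} at least $\delta$ if all its eigenvalues, apart from a simple eigenvalue $1$, have modulus at most $1-\delta$. The symmetric matrix
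\begin{equation*}
D_{ij}=\sqrt{P_{ij}P_{ji}}=\sqrt{\pi_b(i)}\,P_{ij}/\sqrt{\pi_b(j)}
\end{equation*}
has the same eigenvalues as $P$. We view it as an operator on $\cE$, where it fixes $\ket{\psi_b}$.\\

\textbf{Walk operators. }Attach ancillas in a fixed initial state, which we omit from the notation. A \emph{quantum walk} for $P$ is a unitary $W=(R(2\Lambda-I))^2$, where $R$ is a Hermitian unitary and $\Lambda$ an orthogonal projector such that
\begin{equation}\label{eq:walk}
\Lambda v=v,\qquad \Lambda Rv=Dv\qquad\text{for all }v\in\cE.
\end{equation}

All the walks we need arise from one construction. Take orthonormal states $\ket{f_i}$ and a unitary $U$ with
\begin{equation}\label{eq:U}
U\ket{e_i}=\sum_j\alpha_{ij}\ket{f_i}\ket{f_j}\big(\sqrt{z_{ij}}\ket{0}+\sqrt{1-z_{ij}}\ket{1}\big),
\end{equation}
where $\alpha_{ji}^*\alpha_{ij}\geq0$. Let $\Sigma$ swap the first two registers when the last qubit is $0$, and put $R=U^\dagger\Sigma U$. Then
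\begin{multline}\label{eq:elements}
\bra{e_j}R\ket{e_i}=\alpha_{ji}^*\alpha_{ij}\sqrt{z_{ij}z_{ji}}\\
+\mathbf{1}_{i=j}\sum_k\abs{\alpha_{ik}}^2(1-z_{ik})=D_{ij}
\end{multline}
for the chain that proposes $i\to j$ with probability $\abs{\alpha_{ij}}^2$ and accepts with probability $z_{ij}$. Hence Eq.~(\ref{eq:walk}) holds when $\Lambda$ projects onto $\cE$. The two walks of Ref.~\cite{jerbi} are of this form:
\begin{itemize}[leftmargin=3mm]
\item Szegedy's walk \cite{szegedy} for diagonal $H$, conjugated by $U$, has $\ket{f_i}=\ket{i}$, $\alpha_{ij}=\sqrt{P_{ij}}$ and $z_{ij}=1$.
\item The walk of Ref.~\cite{ya} has $\ket{f_i}=\ket{\varphi_i}$, $z_{ij}=\min\{1,e^{-b(\lambda_j-\lambda_i)}\}$ and $\alpha_{ij}=\bra{\varphi_j}G\ket{\tilde\varphi_i}=\alpha_{ji}$ for a unitary $G=G^T$. Selecting among several $G$ with an ancilla just averages Eq.~(\ref{eq:elements}).\footnote{Ref.~\cite{ya} implements this walk under an idealized assumption on energy resolution. As in Ref.~\cite{jerbi}, the walk bound counts applications of $W$. Our gate bound makes no such assumption.}
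\end{itemize}

\section{Annealing by bisection\label{sec:bisection}}

In this section, we assume that we can perform exactly the projective measurement $\{\ketbra{\psi_b},\,I-\ketbra{\psi_b}\}$ for any $b\in[0,\beta]$. We call it \emph{test $b$}, and its outcomes \emph{yes} and \emph{no}. To keep the formulas short we take $\beta M\geq2$; otherwise read $\max\{2,\beta M\}$ for $\beta M$.

\subsection{Description of the algorithm}

The following procedure turns $\ket{\psi_a}$ into $\ket{\psi_b}$.

\medskip\noindent
\fbox{\parbox{0.95\columnwidth}{
$\textsc{Cool}(a,b)$:
\begin{enumerate}[leftmargin=5mm,topsep=2pt,itemsep=0pt]
\item Perform tests $b,a,b,a,\ldots$ until one says yes.
\item If that was test $a$, run $\textsc{Cool}(a,c)$ and then $\textsc{Cool}(c,b)$, where $c=(a+b)/2$.
\end{enumerate}}}
\medskip

\noindent We say that a call \emph{splits} if its yes comes from test $a$.

\subsection{Number of tests}

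\begin{lemma}\label{lem:cool}
Started in $\ket{\psi_0}$, the procedure $\textnormal{\textsc{Cool}}(0,\beta)$ almost surely halts in the state $\ket{\psi_\beta}$. Its expected number of tests is at most
\begin{equation*}
Q=2+4\min\Big\{\big\lceil4\sqrt{\beta M}\big\rceil,\ (n+1)\lceil\log_2\beta M\rceil+2\Big\}.
\end{equation*}
\end{lemma}

\begin{proof}
We analyze one call, bound its probability of splitting, and sum over all calls.\\

\textit{Step 1. }Suppose a call starts in $\ket{\psi_a}$, and let $p=\abs{\braket{\psi_a}{\psi_b}}^2>0$. The first test says yes with probability $p$, so the call splits with probability at most $1-p$. If $p=1$ there is no further test. Otherwise the state stays in the plane spanned by $\ket{\psi_a}$ and $\ket{\psi_b}$. After a no, it is the unit vector of this plane orthogonal to the state just tested, so the next test says yes with probability $1-p$. The expected number of tests in line~1 is therefore
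\begin{equation*}
1+(1-p)\cdot\frac{1}{1-p}=2.
\end{equation*}
A yes leaves exactly the tested state, up to a phase. By induction along the execution, every call $\textsc{Cool}(a,b)$ starts in $\ket{\psi_a}$ and, if it returns, ends in $\ket{\psi_b}$.\\

\textit{Step 2. }Let $t=b-a$ and $c=(a+b)/2$. Since $\braket{\psi_a}{\psi_b}=Z_c/\sqrt{Z_aZ_b}$, Jensen's inequality gives
\begin{align*}
p=\frac{Z_c}{Z_a}\cdot\frac{Z_c}{Z_b}
&=\mathbb{E}_{i\sim\pi_a}\big[e^{-t\lambda_i/2}\big]\,\mathbb{E}_{i\sim\pi_b}\big[e^{t\lambda_i/2}\big]\\
&\geq e^{-t(E_a-E_b)/2}.
\end{align*}
Hence the call splits with probability at most
\begin{equation}\label{eq:split}
1-p\leq t\,(E_a-E_b)/2.
\end{equation}

\textit{Step 3. }Calls at depth $k\geq0$ are made on the $2^k$ consecutive intervals of length $t=2^{-k}\beta$ that make up $[0,\beta]$, at most once on each. Let $s_k$ be the expected number of them that split. Summing Eq.~(\ref{eq:split}) over these intervals telescopes to $t(E_0-E_\beta)/2\leq tM$. Thus
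\begin{equation}\label{eq:levels}
s_k\leq\min\{2^k,\ 2^{-k}\beta M\}.
\end{equation}
Using the first bound when $2^k\leq\sqrt{\beta M}$ and the second otherwise, two geometric series give $\sum_ks_k\leq4\sqrt{\beta M}$.

For the other term of $Q$, let $\lambda_{\min}$ be the least eigenvalue of $H$. From $Z_t\geq e^{-t\lambda_{\min}}$ we get $t(\lambda_i-\lambda_{\min})\leq-\ln\pi_t(i)$. Averaging over $\pi_t$, whose entropy is at most $\ln N$, yields $t(E_t-\lambda_{\min})\leq\ln N$. We now count the interval $[0,t]$ separately and telescope over the others:
\begin{equation*}
s_k\leq1+t(E_t-E_\beta)/2\leq n+1.
\end{equation*}
Using this for $k<\lceil\log_2\beta M\rceil$ and Eq.~(\ref{eq:levels}) for the remaining $k$ gives $\sum_ks_k\leq(n+1)\lceil\log_2\beta M\rceil+2$.

Each split creates two calls, so the expected number of calls is at most $1+2\sum_ks_k$. This is finite, so the recursion halts almost surely. Conditioned on everything before it, each call performs at most two tests on average in line~1, which gives the bound $Q$.
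\end{proof}

\section{Quantum algorithms for Gibbs state preparation\label{sec:main}}

We now state precisely the main theorem of Ref.~\cite{jerbi}, and then prove its three parts in turn.

\begin{theorem}[Purified Gibbs state preparation]\label{thm:main}
Let $H$ be a classical or quantum Hamiltonian as in Sec.~\ref{sec:background}, let $\beta>0$ and $0<\varepsilon\leq1/2$.
\begin{enumerate}[label=(\roman*),leftmargin=7mm]
\item Suppose that for each $b\in[0,\beta]$ we have a quantum walk for a chain that is reversible with respect to $\pi_b$ and has gap at least $\delta$. Then $\ket{\psi_\beta}$ can be prepared to trace distance $\varepsilon$ with
\begin{equation*}
\cO\left(\sqrt{\frac{\beta M}{\delta}}\,\log\frac{\beta M}{\varepsilon}\,\log\frac1\varepsilon\right)
\end{equation*}
walk steps in the worst case.
\item From sparse access alone, $\ket{\psi_\beta}$ can be prepared to trace distance $\varepsilon$ with $\tO(\sqrt{2^n}\beta M)$ gates and queries.
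\item Suppose a circuit on $\mathrm{poly}(n)$ qubits prepares a purification of a state $\rho$ whose nonzero eigenvalues are at least $p_{\min}$. Then $F=\Tr[\rho H]+\beta^{-1}\Tr[\rho\ln\rho]$ can be estimated to precision $\varepsilon$, with probability at least $2/3$, using
\begin{equation*}
\tO\left(\frac M\varepsilon+\frac1{p_{\min}^2\beta\varepsilon}\right)
\end{equation*}
gates, queries and calls to that circuit.
\end{enumerate}
\end{theorem}

\textbf{Quantum simulated annealing. }To use Lemma~\ref{lem:cool}, we have to build the tests from the walks. The construction is standard \cite{szegedy,mnrs}, and we include a proof.

\begin{lemma}\label{lem:test}
Given a walk as in (i) and $0<\eta\leq1/2$, test $b$ can be performed to trace distance $\eta$ on every state of $\cE$ with $\cO(\delta^{-1/2}\log(1/\eta))$ walk steps.
\end{lemma}

\begin{proof}
Let $V=R(2\Lambda-I)$, so that $W=V^2$. For $v\in\cE$, Eq.~(\ref{eq:walk}) gives $(V+V^\dagger)v=Rv+(2\Lambda-I)Rv=2Dv$. Hence
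\begin{equation*}
(I-W)^\dagger(I-W)=4I-(V+V^\dagger)^2
\end{equation*}
acts on $\cE$ as $4(I-D^2)$. It follows that $W$ fixes $\ket{\psi_b}$, and that every $v\in\cE$ orthogonal to $\ket{\psi_b}$ is a combination of eigenvectors of $W$ whose eigenvalues $w$ satisfy $\abs{1-w}\geq2\sqrt\delta$. Let $m$ be the least power of two with $m\geq2/\sqrt\delta$. For these eigenvalues,
\begin{equation*}
\Big|\frac1m\sum_{k=0}^{m-1}w^k\Big|\leq\frac{2}{m\abs{1-w}}\leq\frac12.
\end{equation*}

Take $r$ counters of $\log_2m$ qubits, initially zero. Let $C$ apply, for each counter, Hadamard gates, then $W^k$ controlled on the counter value $k$, then Hadamard gates again. On $\ket{\psi_b}$ the counters end at zero. On $v$ as above, the component in which they all end at zero has norm at most $2^{-r}\norm{v}$. Now apply $C$, write yes into a fresh qubit if all counters are zero and no otherwise, and apply $C^\dagger$. On $\cE$ this differs in norm by at most $2^{1-r}$ from coherently recording the exact test. Choose $r=\lceil\log_2(2/\eta)\rceil$ and measure the fresh qubit.
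\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Run $\textsc{Cool}(0,\beta)$ on $\ket{\psi_0}$. If it has not halted after $2Q$ tests, start again, making at most $\ell=\lceil\log_2(2/\varepsilon)\rceil$ runs. With exact tests, Lemma~\ref{lem:cool} and Markov's inequality show that we obtain $\ket{\psi_\beta}$ except with probability $2^{-\ell}\leq\varepsilon/2$.

There are at most $T=2Q\ell$ tests. Replace them one at a time, from last to first, by those of Lemma~\ref{lem:test} with $\eta=\varepsilon/(2T)$. The test being replaced is preceded only by exact tests, so its input lies in $\cE$ whatever the earlier outcomes. Each replacement therefore changes the output by at most $\eta$, and the total error is at most $\varepsilon$. The number of walk steps is
\begin{equation}\label{eq:cost}
\cO\big(Q\,\delta^{-1/2}\log(Q/\varepsilon)\log(1/\varepsilon)\big),
\end{equation}
and $Q=\cO(\sqrt{\beta M})$.
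\end{proof}

\textbf{Preparation from sparse access. }When no walk is supplied, we use uniformly random proposals with Barker's acceptance rule \cite{barker}. A proposal is made by swapping with a fresh infinite-temperature copy of the system, in the spirit of Terhal \& DiVincenzo \cite{td}. Since the rule is analytic in the energy difference, no energy has to be measured.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
We define the chain, construct its walk, and count gates.\\

\textit{Step 1. }Let $P$ propose a uniformly random $j$ and accept it with probability
\begin{equation*}
z_{ij}=\frac{\pi_b(j)}{\pi_b(i)+\pi_b(j)}=\frac1{1+e^{b(\lambda_j-\lambda_i)}}.
\end{equation*}
This chain is reversible with respect to $\pi_b$. Fix a ground state $j_0$. Then $P_{ij_0}\geq\delta:=1/(2N)$ for all $i$. So $P=\delta J+(1-\delta)P'$, where $J$ sends every index to $j_0$ and $P'$ is stochastic. Row vectors $u$ with zero sum satisfy $uJ=0$, and hence $\norm{uP}_1\leq(1-\delta)\norm{u}_1$. They form an invariant complement of $\pi_b$, so the gap is at least $\delta$ (this is Doeblin's argument).\\

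\textit{Step 2. }As ancillas take a second system register in the state $\ket{\psi_0}=N^{-1/2}\sum_j\ket{e_j}$ and a qubit in the state $\ket0$. Let $H_1$ and $H_2$ denote $H$ acting on the first $n$ qubits of each of the two registers. With $\kappa=d\beta M$, set
\begin{gather*}
X=\frac b\beta\cdot\frac{H_2-H_1}{2dM},\qquad\theta(x)=\arctan e^{\kappa x},\\
U=\exp\big(-i\,\theta(X)\otimes\sigma^y\big).
\end{gather*}
On $\ket{e_i}\ket{e_j}$, the operator $\cos^2\theta(X)$ has eigenvalue $z_{ij}$. So $U$ satisfies Eq.~(\ref{eq:U}) with $\ket{f_i}=\ket{e_i}$ and $\alpha_{ij}=N^{-1/2}$. Let $\Lambda=I\otimes\ketbra{\psi_0}\otimes\ketbra{0}$. Both $U$ and $\Sigma$ preserve $\cE\otimes\cE\otimes\mathbb{C}^2$, so $\Lambda Rv\in\cE$ for $v\in\cE$. Together with Eq.~(\ref{eq:elements}), this proves Eq.~(\ref{eq:walk}).\\

\textit{Step 3. }The operators $\Sigma$ and $2\Lambda-I$ take $\cO(n)$ gates. We implement $U$ to a small error $\eta$ as follows. For $\abs{\mathrm{Im}\,x}<1/\kappa$, the number $e^{\kappa x}$ has argument in $(-1,1)$, and $\arctan$ is analytic and bounded on this sector. By Theorem~\ref{thm:bernstein}, some real polynomial $q$ of degree $\cO(\kappa\log(\kappa/\eta))$ is within $\eta/2$ of $\theta$ on $[-1,1]$. In particular $\abs{q}\leq2$ there. Using Theorem~\ref{thm:gslw}, we block-encode $X$, then $\frac14q(X)\otimes\sigma^y$, and evolve under the latter for time $4$. This implements $U$ to error $\eta$ with $\tO(\beta M)$ gates and queries.

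Finally, apply Eq.~(\ref{eq:cost}) with error $\varepsilon/2$, $\delta=1/(2N)$ and $Q=\cO(n\log\beta M)$. It calls for $\tO(\sqrt N)$ walk steps, each using $U$ four times. Taking $\eta$ to be $\varepsilon/2$ divided by the number of these uses gives the claim.
\end{proof}

\textbf{Variational free energy. }The last part is independent of the others. We truncate a series for the logarithm, as in Ref.~\cite{clw}, and apply it to a block-encoding of $\rho$, following Gily\'en \& Li \cite{gl}. We claim no new idea here. Better polynomials are known to improve the dependence on $p_{\min}$ \cite{wzyw}.

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
For $0<x\leq1$ we have $-\ln x=\sum_{k\geq1}(1-x^2)^k/(2k)$. Let $q$ be the sum of the first $K=\lceil p_{\min}^{-2}\ln(e+1/(\beta\varepsilon))\rceil$ terms. For $p_{\min}\leq x\leq1$,
\begin{equation*}
0\leq-\ln x-q(x)\leq\frac{e^{-Kx^2}}{2Kx^2}\leq\frac{\beta\varepsilon}2.
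\end{equation*}
Hence $\Tr[\rho H]-\beta^{-1}\Tr[\rho\,q(\rho)]$ is within $\varepsilon/2$ of $F$. On $[-1,1]$ we have $0\leq q\leq L/2$ with $L=1+\ln K$. Theorem~\ref{thm:gslw} thus provides block-encodings of $H/(dM)$ and of $q(\rho)/L$ at costs $\tO(1)$ and $\tO(K)$. Using Theorem~\ref{thm:bhmt}, estimate their expectations in $\rho$ to precisions $\varepsilon/(4dM)$ and $\beta\varepsilon/(4L)$. Each estimate contributes at most $\varepsilon/4$ to the error in $F$, and the total cost is $\tO(dM/\varepsilon+KL/(\beta\varepsilon))$.
\end{proof}

If $p_{\min}$ is only a cut-off, the same estimator applies. Since $0\leq q(x)\leq-\ln x$ on $(0,1]$, the eigenvalues $p_j<p_{\min}$ of $\rho$ add at most $\beta^{-1}\sum_{p_j<p_{\min}}p_j\ln(1/p_j)$ to the error.

\section{Conclusion and Outlook\label{sec:conclusion}}

Both fault-tolerant speed-ups of Ref.~\cite{jerbi} follow from one recursion and one inequality, Eq.~(\ref{eq:split}). Classical and quantum Hamiltonians are treated together, because the recursion sees only the overlaps of the states $\ket{\psi_b}$.

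The argument also allows a prior $\Pi_0$, with $\pi_b(i)\propto\Pi_0(i)e^{-b\lambda_i}$, provided that $\ket{\psi_0}$ can be prepared. Steps 1 and 2 of Lemma~\ref{lem:cool} are unchanged, and the telescoping sum gives $\cO(1+\sqrt{\beta(E_0-E_\beta)})$ expected tests. For $H\geq0$ and $\beta=1$, this recovers the bound $\tO(\sqrt{E_0/\delta})$ of Harrow \& Wei for Bayesian inference. Lemma~\ref{lem:cool} does not depend on how the tests are performed either, so it would be natural to combine it with recent walk-free filters for purified Gibbs states \cite{ljl}.

\appendix

\section{Deferred statements of standard results\label{sec:deferred}}

These results are used only for parts (ii) and (iii) of Theorem~\ref{thm:main}. A \emph{block-encoding} of a matrix $A$ is a circuit $B$ with $(\bra0\otimes I)B(\ket0\otimes I)=A$.

\begin{theorem}[Matrix arithmetic, Gily\'en et al.\ \cite{gslw}]\label{thm:gslw}
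Let $A$ and $A'$ be Hermitian matrices given by block-encodings.
\begin{enumerate}[label=(\alph*),leftmargin=6mm]
\item For a $d$-sparse $H$ with entries of modulus at most $M$, the matrix $H/(dM)$ can be block-encoded with $\cO(1)$ queries. A density matrix can be block-encoded with two calls to a circuit preparing a purification of it.
\item If $\abs{c}+\abs{c'}\leq1$, then $cA+c'A'$ can be block-encoded with one call to each block-encoding.
\item If $q$ is a real polynomial of degree $k$ with $\abs{q}\leq1/2$ on $[-1,1]$, then $q(A)$ can be block-encoded with $\cO(k)$ calls.
\item The unitary $e^{-itA}$ can be implemented to error $\eta$ with $\cO(\abs{t}+\log(1/\eta))$ calls.
\end{enumerate}
To reach error $\eta$, each construction uses a number of further gates per call that is polynomial in the number of qubits and in the logarithm of the inverse working precision. It suffices that this precision, and the error of the input block-encodings, be inverse polynomial in $1/\eta$ and in the number of calls.
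\end{theorem}

\begin{theorem}[Amplitude estimation, Brassard et al.\ \cite{bhmt}]\label{thm:bhmt}
The acceptance probability of a unitary circuit can be estimated to precision $\gamma$, with probability at least $9/10$, using $\cO(1/\gamma)$ calls to it.
\end{theorem}

The Hadamard test for a block-encoding of a Hermitian $A$, run on $\rho$, accepts with probability $(1+\Tr[\rho A])/2$. The same bound therefore holds for estimating $\Tr[\rho A]$.

\begin{theorem}[Bernstein, see \cite{trefethen} Theorem 8.2]\label{thm:bernstein}
Let $0<\tau\leq1$, and let $f$ be analytic with $\abs{f}\leq C$ on the strip $\abs{\mathrm{Im}\,x}<\tau$ and real on the real axis. For every $k$, some real polynomial of degree at most $k$ is within $2C\tau^{-1}(1+\tau)^{-k}$ of $f$ on $[-1,1]$.
\end{theorem}

This is the usual statement for the Bernstein ellipse with parameter $1+\tau$, which lies inside the strip.

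\end{document}
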